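\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\En}{\mathcal{E}}

\title{A Square-Root Law for Decentralized Multi-Objective Optimization with Changing Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of agents can select a point on its Pareto front by using the priorities of its objectives as communication weights. The weight matrix is then stochastic but not doubly stochastic, and it changes whenever the priorities are revised. General guarantees for such matrices are exponentially weak in the number of agents, and they do not say which trade-off is reached. This paper determines the cost of revising priorities. Suppose that priorities change by a relative amount at most $\delta$ per iteration, and let $H$ bound the commute times of the weight matrices. It is shown that the weights which the team actually optimizes are within a factor $e^K$ of the declared ones, and that agreement takes at most $He^K\log(He^K)$ iterations. Here $K=O(\delta H)$ on arbitrarily time-varying connected networks. On a fixed network with priorities in a bounded range, $K=O(\sqrt{\delta H})$. Both orders are attained by periodic schedules in which all priorities are nearly equal. Finally, on every graph of bounded degree with nearly equal priorities and link gains, the logarithm of the worst-case agreement time is determined, up to a logarithmic factor, by the smallest entry of a resolvent of the graph Laplacian.
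\end{abstract}

\section{Introduction}

In multi-agent optimization, each agent knows one objective function and alternates gradient steps with averaging steps \cite{NO,NOP}. Doubly stochastic averaging leads the team to a minimizer of the sum of the objectives. A fixed matrix that is only row-stochastic leads to another Pareto optimal point, whose weights form the stationary distribution of the matrix \cite{CS}.

Blondin and Hale \cite{BH} turned this effect into a method for exploring the Pareto front. In their algorithm, an agent weighs the data of a neighbor by the priority of that neighbor's objective. Placing priorities in the weight matrix has since been shown to have advantages in learning problems as well \cite{RS}. One motivation given in \cite{BH} is that agents can keep revising their preferences while they optimize, and time-varying topologies are listed there as future work. The analysis, however, treats priorities that converge. It relies on the contraction factor $(1-w_{\min}^{m-1})^{1/(m-1)}$ from \cite{NO}, where $m$ is the number of agents and $w_{\min}$ is the smallest priority.

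This paper asks how fast a team can change its priorities and still optimize what it declares. The question is delicate because the influence of an agent at one iteration depends on the product of all later weight matrices. Each factor can have the declared priorities as its stationary distribution while the product favors very different weights.

The existing literature covers the two extremes. With a common stationary distribution, agreement takes polynomial time \cite{OT,Cha,SZa,SS}. If that distribution may jump at every step, agreement can take exponential time \cite{AKL,OT}. Rates are also available in terms of a lower bound on the agents' influence \cite{NL,SZ}. Such a bound is a form of the stability property of Saloff-Coste and Z\'u\~niga, who posed the problem of establishing it quantitatively \cite[Problem 4.1]{SZ}. Other results require monotone reversing measures \cite{DHZ,Mou} or treat the variation as a small perturbation \cite{BKN,DHZ,DE}. Dembo, Huang and Zheng \cite{DHZ} ask, for infinite graphs, where the perturbative regime ends. A different line of work changes the algorithm in order to recover the uniform average \cite{LSY}. To the best of our knowledge, no sharp bounds were known between the two extremes.

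Let $\delta$ be the relative change of the priorities per iteration and let $H$ bound the commute times. Let $e^K$ measure the ratio between the weights actually optimized and the declared ones. The contributions are the following.
\begin{itemize}
\item On arbitrarily time-varying connected networks, $K\le18\delta H$. A network of degree three attains this order.
\item On a fixed network with priorities in a bounded range, $K=O(\min\{\delta H,\sqrt{\delta H}\})$. The rule of \cite{BH} attains this order on a path. The exponent is therefore the square root of what a changing topology permits.
\item On every graph of bounded degree, the worst-case agreement time lies between $e^{\Omega(D/\log m)}$ and $e^{O(D)}$. Here $e^{-D}$ is the smallest entry of $(I+L/(m\delta))^{-1}$, and $L$ is the Laplacian.
\end{itemize}
The first two items give a sharp answer to the stability problem for lazy reversible chains, in terms of speed and commute time. All lower bounds hold even though the agents agree perfectly on the priorities and no priority is ever more than $1\%$ away from $1/m$.

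Several classical ideas are used. Following the logarithm of a positive solution goes back to Moser \cite{Mos}, and restricted spectral bounds were applied to meeting times on dynamic graphs in \cite{SS}. The examples are ratchets in the sense of statistical physics \cite{Rei}. Two of them are built by prescribing a periodic density and solving for the rates, as in \cite{RSJ}. The main new tool is a test density that stays close to the moving priorities while transporting little mass.

Section \ref{sec:graph} collects notation on weighted graphs, and Section \ref{sec:model} gives the model. Section \ref{sec:conv} proves the general upper bounds. Section \ref{sec:worst} treats three worst-case scenarios, and Section \ref{sec:concl} concludes.

\section{Weighted graphs and agent interactions}\label{sec:graph}

The agents are $1,\dots,m$, with $m\ge2$. Products, quotients and functions of vectors are taken entrywise, $\ip{\cdot}{\cdot}$ is the standard inner product, and $\osc(u)=\max_iu_i-\min_iu_i$.

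A connected network is described by conductances $c_{ij}=c_{ji}\ge0$, $i\ne j$. Its Laplacian and its energy are
\[
(L_cu)_i=\sum_jc_{ij}(u_i-u_j),\qquad \En_c(u)=\sum_{i<j}c_{ij}(u_i-u_j)^2 .
\]
For a graph with unit conductances we write $L$. A flow is an antisymmetric matrix $J$ supported on the edges. We set
\[
J[u]=\sum_{i<j}J_{ij}(u_j-u_i),\qquad \|J\|_c^2=\sum_{i<j}J_{ij}^2/c_{ij},
\]
with $0/0=0$. The outflow of $J$ at $i$ is $\sum_jJ_{ij}^+$.

Let $H$ bound the effective resistance between any two agents. Then $\osc(u)^2\le H\En_c(u)$ for all $u$ \cite[Chapter 9]{LP}. The unit current $\Theta$ from a minimizer of $u$ to a maximizer of $u$ is acyclic, and hence
\begin{equation}\label{current}
\Theta[u]=\osc(u),\qquad \|\Theta\|_c^2\le H,\qquad \sum_j\Theta_{ij}^+\le1\ \text{ for all }i.
\end{equation}

A stochastic matrix $P$ is \emph{adapted} to a positive probability vector $\mu$ if $\mu_iP_{ij}=\mu_jP_{ji}$ and $P_{ii}\ge1/2$ for all $i,j$. Its conductances are $c_{ij}=\mu_iP_{ij}$. With this normalization, effective resistances equal the commute times of $P$ \cite[Chapter 10]{LP}. Taking $u$ to be the indicator of one agent gives $H\ge2/\min_i\mu_i\ge4$.

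\section{Multi-agent optimization model}\label{sec:model}

This section states the problem, the update law, and the two quantities to be estimated.

\subsection{Problem Formulation}

Agent $i$ knows the function $f_i$ and the common constraint set $X$.

\begin{assumption}\label{as:convex}
Each $f_i:\mathbb R^n\to\mathbb R$ is convex and of class $C^1$, and $X\subset\mathbb R^n$ is a nonempty compact convex set.
\end{assumption}

At iteration $k$, the team declares a positive probability vector $w(k)$ of priorities. Its declared goal is to minimize $\sum_iw_i(k)f_i$ over $X$. All agents hold the same $w(k)$, so that the effects found below are caused by change alone.

\begin{problem}
Given the speed at which $w(k)$ changes, determine how far the weights that the team optimizes can be from $w(k)$, and how long the agents need to agree.
\end{problem}

\subsection{Update Law}

Let $q_{ij}(k)=q_{ji}(k)\ge0$ be link gains. Starting from $x^i(0)\in X$, the agents compute
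\begin{gather}
a_{ij}(k)=q_{ij}(k)w_j(k)\quad(j\ne i),\qquad a_{ii}(k)=1-\sum_{j\ne i}a_{ij}(k),\label{rule}\\
x^i(k+1)=\Pi_X\Big[\sum_ja_{ij}(k)x^j(k)-\alpha_k\nabla f_i(x^i(k))\Big],\label{update}
\end{gather}
where $\Pi_X$ is the projection on $X$. We speak of \emph{unit gains} when $q(k)$ is the adjacency matrix of a graph. In that case \eqref{rule} is the rule of \cite{BH} for agents with common priorities. General gains produce every matrix adapted to $w(k)$. The sequence $(w(k),q(k))$ is called a \emph{schedule}, and $w_{\min}=\inf_{i,k}w_i(k)$.

\begin{assumption}\label{as:speed}
Each matrix $A(k)=(a_{ij}(k))$ has diagonal entries at least $1/2$ and commute times at most $H$. The schedule has \emph{speed} at most $\delta\in(0,w_{\min}/4]$, meaning that
\[
|\log w_i(k+1)-\log w_i(k)|\le\delta\quad\text{for all }i,k.
\]
\end{assumption}

The diagonal condition can always be met by halving unit gains. Assumption \ref{as:speed} lets the graph change arbitrarily at every iteration. The next assumption, used only where stated, describes a fixed network.

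\begin{assumption}\label{as:fixed}
There is $\Lambda\ge1$ such that $w_i(k)\le\Lambda w_i(l)$ and $c_{ij}(k)\le\Lambda c_{ij}(l)$ for all $i\ne j$ and all $k,l$, where $c_{ij}(k)=w_i(k)a_{ij}(k)$.
\end{assumption}

Let $\Phi(k,s)=A(k)\cdots A(s)$. It is shown below that all rows of $\Phi(k,s)$ converge, as $k\to\infty$, to one probability vector $\gamma(s)$. These \emph{effective priorities} satisfy
\begin{equation}\label{adjoint}
\gamma(k)=A(k)^{\top}\gamma(k+1).
\end{equation}
The gradient step of agent $i$ at iteration $k$ enters the eventual agreement with weight $\gamma_i(k+1)$. We define the \emph{distortion} by
\begin{equation}\label{distortion}
K=\sup_k\ \osc\log\frac{\gamma(k+1)}{w(k)},
\end{equation}
so that $e^{-K}w(k)\le\gamma(k+1)\le e^Kw(k)$. The \emph{agreement time} $T$ is the least $t$ such that $\osc(\Phi(s+t-1,s)u)\le\osc(u)/2$ for all $s$ and $u$.

\section{Convergence of the algorithm}\label{sec:conv}

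The first lemma is a convenient form of the Gibbs variational inequality.

\begin{lemma}\label{lem:gibbs}
Let $a,\tilde a$ be probability vectors such that $\tilde a_j=0$ whenever $a_j=0$, and let $a_i\ge1/2$. For every $v$,
\[
\log\ip{a}{e^v}\ge\ip{\tilde a}{v}-2\sum_{j\ne i}(\tilde a_j-a_j)^2/a_j .
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The second lemma bounds from below the increase of a logarithm under one averaging step. Both the test density and the flow in it can be chosen freely.

\begin{lemma}\label{lem:transport}
Let $P$ be adapted to $\mu$, with conductances $c$. Let $h>0$ and $\rho=\mu h$, and let $J$ be a flow whose outflow at each $i$ is at most $\rho_i/2$. For every $v$,
\[
\ip{\rho}{\log(Pe^v)-v}\ge J[v]-\frac{2}{\min_ih_i}\big(\|J\|_c^2+\En_c(h)\big).
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

A bound on the distortion gives a convergence rate by a known variance argument \cite{NL,SZ}.

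\begin{lemma}\label{lem:rate}
Under Assumption \ref{as:speed}, let $\gamma(k)$ be positive probability vectors that satisfy \eqref{adjoint} and make \eqref{distortion} finite. With $M=He^K$,
\[
\osc(\Phi(k,s)u)\le\tfrac12\sqrt M\,e^{-2(k-s+1)/M}\osc(u).
\]
Consequently all rows of $\Phi(k,s)$ converge to $\gamma(s)$, and $T\le M\log M$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The following theorem is the main upper bound.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:speed}, the effective priorities exist and $T\le He^K\log(He^K)$. Moreover,
\begin{enumerate}
\item[(a)] $K\le18\,\delta H$;
\item[(b)] $K\le37\Lambda^8\sqrt{\delta H}$ if Assumption \ref{as:fixed} also holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k_0$ and reverse time. For $0\le t\le k_0$, let $P_t=A(k_0-t)$ and $\mu_t=w(k_0-t)$, with conductances $c^t$. Define
\[
p_0=\mu_0,\qquad p_{t+1}=P_t^\top p_t,\qquad v_t=\log(p_t/\mu_t),\qquad o_t=\osc(v_t).
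\]
It suffices to prove the two bounds for $o_t$. Indeed, $p_{k_0-k}=\Phi(k_0,k+1)^\top w(k_0)$. A diagonal subsequence as $k_0\to\infty$ then yields vectors that satisfy \eqref{adjoint} and obey the same bounds, and Lemma \ref{lem:rate} gives the remaining claims.

By reversibility,
\begin{equation}\label{vrec}
v_{t+1}=\log(P_te^{v_t})+\log(\mu_t/\mu_{t+1}).
\end{equation}
Thus $o_0=0$ and $o_{t+1}\le o_t+2\delta$. Since $\ip{\mu_t}{e^{v_t}}=1$, we have $|v_t|\le o_t$. Let $\Theta_t$ be the current in \eqref{current} for $c^t$ and $v_t$.

\medskip\noindent(a) Let $Y_t=-\ip{\mu_t}{v_t}$. Jensen's inequality and Hoeffding's lemma give $0\le Y_t\le o_t^2/8$. Since $2\delta\le w_{\min}/2$, Lemma \ref{lem:transport} applies with $h=1$ and $J=2\delta\Theta_t$. Together with \eqref{vrec} and $\ip{\mu_t}{\log(\mu_t/\mu_{t+1})}\ge0$, it gives
\[
\ip{\mu_t}{v_{t+1}-v_t}\ge2\delta o_t-8\delta^2H .
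\]
The total variation distance between $\mu_t$ and $\mu_{t+1}$ is at most $\delta$, so
$|\ip{\mu_{t+1}-\mu_t}{v_{t+1}}|\le\delta(o_t+2\delta)$. Therefore
\begin{equation}\label{driftA}
Y_{t+1}\le Y_t-\delta(o_t-b),\qquad b=8\delta H+2\delta .
\end{equation}
Put $b_1=b+2\delta$. If $o_t\ge b$, then $Y_{t+1}\le Y_t$. Otherwise $Y_{t+1}\le o_{t+1}^2/8\le b_1^2/8$. Hence $Y_t\le b_1^2/8$ for all $t$.

Let $N=\lceil b_1/(4\delta)\rceil$. If $t\ge N$, summing \eqref{driftA} over the $N$ times before $t$ shows that one of them, say $s$, has $o_s\le b+b_1/2$. If $t<N$, take $s=0$. In both cases
\[
o_t\le o_s+2\delta N\le2b_1=16\delta H+8\delta\le18\delta H .
\]

\noindent(b) By (a), we may assume $\delta H\ge1$. The loss $\delta o_t$ above came from the motion of the test density $\mu_t$. We replace $\mu_t$ by a density whose motion is carried by a flow of small energy.

Let $\bar c=c^0$ and $\lambda=8\Lambda^3\delta$. For a given $y$, the equation $\lambda\mu_tz+L_{\bar c}z=\lambda\mu_ty$ has a unique solution $z$. Evaluating the equation at the extrema of $z$, and pairing it with $z$, gives
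\begin{equation}\label{resolvent}
\min y\le z\le\max y,\qquad \En_{\bar c}(z)=\lambda\ip{\mu_t}{z(y-z)}\le\tfrac\lambda4\max y^2 .
\end{equation}
Set $\mu_{-1}=\mu_0$, and define $h_t$ and $\rho_t$ for $t\ge-1$ by
\begin{equation}\label{corrector}
\lambda\mu_th_t+L_{\bar c}h_t=\lambda\mu_0,\qquad\rho_t=\mu_th_t .
\end{equation}
By \eqref{resolvent} with $y=\mu_0/\mu_t$,
\[
\Lambda^{-1}\le h_t\le\Lambda,\qquad\En_{c^t}(h_t)\le\lambda\Lambda^3/4 .
\]
Summing \eqref{corrector} over the agents shows that $\rho_t$ is a probability vector.

The difference $z=h_t-h_{t-1}$ solves the same equation with $y=(\mu_{t-1}/\mu_t-1)h_{t-1}$. Hence $|z|\le2\delta\Lambda$ and $\En_{\bar c}(z)\le\lambda\delta^2\Lambda^2$. Moreover, $\rho_t-\rho_{t-1}=-L_{\bar c}z/\lambda$. The flow $J'_{ij}=\bar c_{ij}(z_j-z_i)/\lambda$ therefore satisfies
\[
J'[v_t]=-\ip{\rho_t-\rho_{t-1}}{v_t},\qquad\|J'\|_{c^t}^2\le\Lambda^3\delta^2/\lambda .
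\]
Its outflow at $i$ is at most $\frac12\mu_0(i)\cdot4\delta\Lambda/\lambda=\mu_0(i)/(4\Lambda^2)\le\rho_t(i)/4$.

Let $\sigma=\sqrt{\delta/H}/(2\Lambda)$. From $\delta\le w_{\min}/4$ and $H\ge2/w_{\min}$ we get $\sigma\le\rho_t(i)/4$. Thus Lemma \ref{lem:transport} applies with $h=h_t$ and $J=\sigma\Theta_t+J'$. Now put $Y_t=-\ip{\rho_{t-1}}{v_t}$. The term $J'[v_t]$ cancels the motion of the test density, and \eqref{vrec} gives
\begin{align*}
Y_t-Y_{t+1}&=\ip{\rho_t}{v_{t+1}-v_t}+\ip{\rho_t-\rho_{t-1}}{v_t}\\
&\ge\sigma o_t-\delta-2\Lambda\Big(2\sigma^2H+\frac{2\Lambda^3\delta^2}{\lambda}+\frac{\lambda\Lambda^3}{4}\Big)\ge\sigma o_t-7\Lambda^7\delta .
\end{align*}
In other words,
\begin{equation}\label{driftB}
Y_{t+1}\le Y_t-\sigma(o_t-b),\qquad b=14\Lambda^8\sqrt{\delta H}.
\end{equation}
Since $Y_0=0$, $Y_t\le o_t$ and $\sigma\le1$, induction gives $Y_t\le b$. By Jensen's inequality,
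$Y_t\ge-\log\ip{\rho_{t-1}}{e^{v_t}}\ge-\log\Lambda-\delta\ge-\Lambda$.
As in (a), summing \eqref{driftB} over $\lceil1/\sigma\rceil$ steps produces a time $s\in[t-2/\sigma,t]$ with $o_s\le2b+\Lambda$. Therefore
\[
o_t\le2b+\Lambda+4\delta/\sigma\le37\Lambda^8\sqrt{\delta H}.\qedhere
\]
\end{proof}

A team that keeps $\delta\le\epsilon/(18H)$ thus honors every priority within a factor $e^{\pm\epsilon}$, however far the priorities travel and however the graph changes. If $H$ is polynomial in $m$, agreement remains polynomial for $\delta H=O(\log m)$. On a fixed network with bounded $\Lambda$, it remains polynomial for $\delta H=O(\log^2m)$.

The next theorem identifies the point of the Pareto front that is reached. Its proof follows the usual argument \cite{NOP}, with distances weighted by $\gamma(k)$.

\begin{theorem}\label{thm:opt}
Let Assumptions \ref{as:convex} and \ref{as:speed} hold. Let $\alpha_k>0$ be nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Suppose that the schedule is periodic, and let $\hat w,\hat\gamma$ be the averages of $w(k),\gamma(k)$ over a period. Then all $x^i(k)$ converge to one minimizer of $F=\sum_i\hat\gamma_if_i$ over $X$, and $e^{-K}\hat w\le\hat\gamma\le e^K\hat w$. The same holds if errors of norm at most $\epsilon_k$, with $\sum\epsilon_k<\infty$, are added inside the projection in \eqref{update}.
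\end{theorem}

\begin{proof}
The bounds on $\hat\gamma$ follow from \eqref{distortion}. Below, $C$ does not depend on $k$. The gradients are bounded on $X$, so $x^i(k+1)$ is within $C\alpha_k+\epsilon_k$ of $\sum_ja_{ij}(k)x^j(k)$. By Lemma \ref{lem:rate}, for some $\beta<1$,
\[
d_k:=\max_{i,j}\|x^i(k)-x^j(k)\|\le C\beta^k+C\sum_{s<k}\beta^{k-s}(\alpha_s+\epsilon_s).
\]
Hence $\sum d_k^2<\infty$ and $\sum\alpha_kd_k<\infty$. By \eqref{adjoint}, the point $y(k)=\sum_i\gamma_i(k)x^i(k)$ moves by at most $C\alpha_k+\epsilon_k$ in one step.

For $z\in X$, let $V_k=\sum_i\gamma_i(k)\|x^i(k)-z\|^2$. Nonexpansiveness of $\Pi_X$, convexity and \eqref{adjoint} give
\begin{equation}\label{descent}
V_{k+1}\le V_k-2\alpha_k\sum_i\gamma_i(k+1)\big[f_i(y(k))-f_i(z)\big]+C(\alpha_k^2+\alpha_kd_k+\epsilon_k).
\end{equation}
Let $N$ be the period and let $k$ be a multiple of $N$. Sum \eqref{descent} over one period, replacing $y(k+l)$ by $y(k)$ and $\alpha_{k+l}$ by $\alpha_k$. The replacement costs at most $C(\alpha_k^2+\alpha_k-\alpha_{k+N}+\sum_{l<N}\epsilon_{k+l})$. Thus
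\[
V_{k+N}\le V_k-2N\alpha_k\big[F(y(k))-F(z)\big]+r_k,\qquad r_k\ge0,\quad\sum r_k<\infty .
\]
For every minimizer $z$, it follows that $V_k$ converges along multiples of $N$ and that $\liminf F(y(k))=F(z)$ along them. Some subsequence of these $y(k)$ therefore tends to a minimizer $z^*$. With $z=z^*$ the limit of $V_k$ is zero. The claim follows because $d_k\to0$ and the steps of $y(k)$ tend to zero.
\end{proof}

Inequality \eqref{descent} does not use periodicity. It shows that $\gamma(k+1)$ is the weight vector being optimized at iteration $k$. The error terms cover the initial disagreement about priorities in \cite{BH}, which decays geometrically. There the limiting schedule is constant, and $\hat\gamma$ is the average of the agents' initial priority vectors.

\section{Worst-case scenarios}\label{sec:worst}

Three scenarios are analyzed. The first two show that both parts of Theorem \ref{thm:main} are sharp, and the third treats an arbitrary graph. Each schedule is given in reversed time by a periodic sequence $(\mu_t,P_t)_{t\in\mathbb Z}$, with $w(k)=\mu_{-k}$ and $A(k)=P_{-k}$. A \emph{walker} is a Markov chain that uses $P_t$ at time $t$. The rows of $\Phi$ are distributions of walkers.

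\begin{lemma}\label{lem:bottle}
Let such a schedule satisfy Assumption \ref{as:speed}, and let $\rho_t>0$ be periodic with $\rho_{t+1}=P_t^\top\rho_t$. Then $\gamma(k+1)$ is proportional to $\rho_{-k}$. Suppose also that the graph is fixed and that deleting a set $Z$ of agents separates agent $x$ from agent $y$. If $\rho_t(x),\rho_t(y)\ge1/2$ and $\sum_{i\in Z}\rho_t(i)\le b$ for all $t$, then $T\ge1/(8b)$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Throughout this section, $\omega=2\pi/\lceil2\pi/\delta\rceil\in[\delta/2,\delta]$.

\subsection{First scenario: a fixed path}

On a path with unit gains and nearly equal priorities, $H$ is of order $m^3$ and $\Lambda$ is bounded.

\begin{theorem}\label{thm:path}
For every $\eta\in(0,1/2]$ there is $C$ with the following property. For even $m\ge16$ and $0<\delta\le1/(16m)$, the path with unit gains has a periodic schedule of speed at most $\delta$, with $|mw_i(k)-1|\le\eta$, such that
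\[
K\ge C^{-1}\min\{\delta m^3,\sqrt{\delta m^3}\},\qquad T\ge C^{-1}\exp\big(\sqrt{\delta m^3}/C\big).
\]
\end{theorem}

\begin{proof}
Let $\epsilon>0$ be small in terms of $\eta$. Put
\[
\ell=\big\lfloor\min\{(m\omega)^{-1/2},m/4\}\big\rfloor\ge4,\qquad N=\lfloor m/(4\ell)\rfloor\ge m/(8\ell),
\]
so that $m\ell^2\omega\le1$. All quantities below are functions of the phase $\varphi=\omega t$. In this proof, $O(x)$ denotes a function which, together with its derivative in $\varphi$, is bounded by an absolute constant times $x$.

\emph{One cell.} Let $a_j=\sin(2\pi j/\ell)$ and $b_j=\cos(2\pi j/\ell)-\cos(4\pi j/\ell)$. Define
\begin{gather*}
Q_j(\varphi)=\epsilon\ell(a_j\cos\varphi+b_j\sin\varphi),\qquad F_j=Q_j(\varphi+\omega)-Q_j(\varphi),\\
r_j=1+Q_{j-1}-Q_j,\qquad s_j=m\sum_{l=1}^{j-1}\frac{F_l}{r_lr_{l+1}}\qquad(1\le j\le\ell).
\end{gather*}
Then $F_0=F_\ell=0$, $\sum_{l=1}^\ell F_l=0$ and $\sum_{j=1}^\ell r_j=\ell$. Also $F_j=O(\epsilon\ell\omega)$, $r_j=1+O(\epsilon)$ and $s_j=O(\epsilon)$.

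The bilinear form $B(x,y)=\sum_{l\bmod\ell}x_l(y_{l+1}-y_{l-1})$ is antisymmetric, and $B(b,a)=\ell\sin(2\pi/\ell)\in[4,2\pi]$. Thus
\[
B(F,Q)=B(Q(\varphi+\omega),Q(\varphi))=\epsilon^2\ell^2B(b,a)\sin\omega,
\]
which does not depend on $\varphi$. Since $1/(r_lr_{l+1})=1+Q_{l+1}-Q_{l-1}+O(\epsilon^2)$, we obtain
\begin{equation}\label{pump}
s_\ell=\theta(1+O(\epsilon)),\qquad\theta=m\epsilon^2\ell^2B(b,a)\sin\omega .
\end{equation}

\emph{The path.} We describe the left half and reflect it. Let $\kappa=1+\theta$. On the first $m/2-N\ell\ge m/4$ agents, set $\rho=1$ and $\xi=\xi_0$, with $\xi_0$ chosen below. Split the other agents into consecutive cells $u=0,\dots,N-1$ of length $\ell$. At position $j$ of cell $u$, set
\[
\rho=\kappa^{-u}r_j,\qquad\xi=\xi_0+(\kappa^u-1)s_\ell/\theta+\kappa^us_j .
\]
The priorities are $\mu=\rho\xi/m$. In a cell,
\[
m\mu=r_j\big[\kappa^{-u}\xi_0+(1-\kappa^{-u})s_\ell/\theta+s_j\big].
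\]
The sum of all priorities is affine in $\xi_0$, with a slope of at least $1/2$ that does not depend on $\varphi$. By \eqref{pump}, the sum equals $1+O(\epsilon)$ at $\xi_0=1$. Hence some $\xi_0=1+O(\epsilon)$ makes it exactly $1$. Then $m\mu=1+O(\epsilon)$ for all agents. For small $\epsilon$, this gives both the amplitude bound and the speed bound.

Under \eqref{rule}, the net mass moved from $i$ to $i+1$ in one step is
\[
\rho_i\mu_{i+1}-\rho_{i+1}\mu_i=\rho_i\rho_{i+1}(\xi_{i+1}-\xi_i)/m .
\]
On the edge from position $j$ to position $j+1$ of cell $u$, this equals $\kappa^{-u}F_j$. On every edge not inside a cell it is zero, because $\xi$ has equal values at both ends. Since $r_j(\varphi+\omega)-r_j(\varphi)=F_{j-1}-F_j$, we have $\rho_{t+1}=P_t^\top\rho_t$.

By Lemma \ref{lem:bottle}, $e^K$ is at least the ratio of the values of $\xi$ at agents $m/2$ and $1$. This ratio is at least $1+(\kappa^N-1)/2\ge\kappa^{N/2}$. Taking $Z=\{m/2\}$ in the same lemma gives $T\ge\kappa^{N-1}/16$. Finally, $N\log\kappa$ is of order $\epsilon^2m^2\ell\omega$, which is of order $\epsilon^2\min\{\delta m^3,\sqrt{\delta m^3}\}$. This proves both bounds, the one on $T$ being trivial when $\delta m^3\le1$.
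\end{proof}

The distortion changes the solution itself. Let $\delta m^3\ge1$, $X=[0,1]$ and $f_i(x)=(x-z_i)^2$. Put $z_i=1$ in the cells $u\ge\lfloor N/2\rfloor$ of both halves, which contain at least $m/8$ agents, and $z_i=0$ elsewhere. At every iteration the declared optimum is at least $1/16$. By Theorem \ref{thm:opt}, the team converges to a point that is at most $\kappa^{-\lfloor N/2\rfloor}\le2\exp(-\sqrt{\delta m^3}/C)$. For large $\delta m^3$, a constant fraction of the agents is practically ignored.

\subsection{Second scenario: a time-varying topology}

The square-root law fails when links change. In the next example the agents move around a circle, as vehicles do on a loop road. Each agent talks to its two neighbors and to the agent passing in the opposite lane. Again $H\le4m^3$.

\begin{theorem}\label{thm:loop}
There is an absolute constant $C$ with the following property. For $Cm^{-3}\le\delta\le m^{-2}$, there is a periodic schedule of speed at most $\delta$, with unit gains on connected graphs of degree at most three and with $|mw_i(k)-1|\le\delta m^2/100$, such that
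\[
K\ge\delta m^3/C,\qquad T\ge\exp(\delta m^3/C).
\]
\end{theorem}

\begin{proof}
Label the agents modulo $m$. Let $\epsilon=\delta m^2/100$, $\zeta=2\pi/m$, and
\[
d_t=\frac{(1+2/m)^{t\bmod m}}{(1+2/m)^m-1}\in\Big[\frac17,\frac43\Big],\qquad
\psi_t(i)=\zeta\Big(i+\frac{\lfloor t/m\rfloor+d_t}{2}\Big).
\]
At time $t$, link $i$ to $i\pm1$ and to $i'=-i-\lfloor t/m\rfloor$, discarding loops and repeated edges. Modulo $2\pi$, for all $t$,
\begin{equation}\label{angles}
\psi_{t+1}(i)=\psi_t(i)+\zeta d_t/m,\qquad\psi_t(i')=-\psi_t(i)+\zeta d_t .
\end{equation}
Set $\mu_t(i)=(1-\epsilon\sin2\psi_t(i))/m$. These priorities sum to $1$. The schedule has period $2m^2$ and speed at most $40\epsilon/m^2\le\delta$.

Let $\kappa=\epsilon m/C_0$ for a large absolute constant $C_0$, and let $\theta=2\kappa\zeta$. By the choice of $C$, we may assume that $\kappa$ and $m$ are large. Put $V_t=\kappa(1-\cos2\psi_t)$. Consider a walker at $i$, and write $g=\sin2\psi_t(i)$. By \eqref{angles}, its moves are as follows.
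\[
\begin{array}{c|c|c}
\text{next agent }j&\text{probability}&V_{t+1}(j)-V_t(i)\\\hline
i&1-O(1/m)&\theta gd_t/m+O(\theta/m^2)\\
i\pm1&(1-\epsilon g)/m+O(1/m^2)&\pm\theta g+O(\theta/m)\\
i'&(1+\epsilon g)/m+O(1/m^2)&-\theta gd_t+O(\theta/m)
\end{array}
\]
The last row is absent when $i'\in\{i,i\pm1\}$, but then $g=O(1/m)$. In all cases the increment has mean $-\epsilon\theta d_tg^2/m+O(\theta/m^2)$ and second moment $O(\theta^2g^2/m+\theta/m^2)$. For large $C_0$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
\[
(P_te^{V_{t+1}})_i\le e^{V_t(i)}\big[1+\theta m^{-2}(C_1-\kappa g^2)\big]
\]
with an absolute constant $C_1$.

Let $U_t=\min\{e^{V_t},e^\kappa\}$. Where $V_t<\kappa$, we have $\kappa g^2\ge V_t$, and so
\[
P_tU_{t+1}-U_t\le\theta m^{-2}e^{V_t}(C_1-V_t).
\]
Elsewhere the left side is at most zero. Thus it is at most $C_2\theta m^{-2}$ everywhere. It is at most $-\theta m^{-2}e^{\kappa/2}$ on the set $\{\kappa/2\le V_t<\kappa\}$. This set occupies one sixth of the circle, so its total priority is at least $1/10$.

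Give the walker the effective priorities as its distribution, which is periodic. The expected increments of $U$ then sum to zero over a period. Hence $e^{\kappa/2}e^{-K}/10\le C_2$, which proves the bound on $K$.

Next start a walker at the agent whose angle is nearest to $0$, or nearest to $\pi$. Initially $U\le e$. By optional stopping, it reaches $\{V\ge\kappa\}$ within $T$ steps with probability at most $(e+C_2T)e^{-\kappa}$. Until then $\cos^2\psi>1/2$, and $\cos\psi$ changes by $O(1/m)$ per step, so $\cos\psi$ keeps its sign. Apply the definition of $T$ to the indicator of $\{\cos\psi>0\}$ at the final time. This gives $(e+C_2T)e^{-\kappa}\ge1/4$, which proves the bound on $T$.
\end{proof}

For $\delta\le Cm^{-3}$, the order $\delta m^3$ is already attained in Theorem \ref{thm:path}. At $\delta=m^{-2}$, the contrast between the two settings is large. With unit gains and nearly equal priorities, every fixed connected graph satisfying Assumption \ref{as:speed} agrees within $e^{O(\sqrt m)}$ iterations, whereas the moving network needs $e^{\Omega(m)}$.

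\subsection{Third scenario: an arbitrary graph}

Let $G$ be a connected graph with degrees at most $\Delta$, and let $\eta\in(0,1/2]$. Call a schedule \emph{admissible} if its speed is at most $\delta$, if $|mw_i(k)-1|\le\eta$, and if the gains lie in $[1-\eta,1]$ on the edges of $G$ and vanish elsewhere. Let $T^*$ be the supremum of $T$ over admissible schedules. Define $\bar A=I-L/m$ and
\begin{equation}\label{pagerank}
R=\Big(I+\frac{L}{m\delta}\Big)^{-1}=\sum_{t\ge0}\frac{\delta}{(1+\delta)^{t+1}}\bar A^t,\qquad D=\max_{i,j}\log\frac1{R_{ij}} .
\end{equation}
The matrix $R$ is a personalized PageRank matrix. It is positive, symmetric and stochastic, so $D\ge\log m$. In this subsection, constants depend only on $\Delta$ and $\eta$.

\begin{lemma}\label{lem:meet}
There is $C$ such that the following holds for $m\ge C$ and $m^{-3}\le\delta\le1/(Cm)$. Under any admissible schedule, two independent walkers meet within $CD/\delta$ steps with probability at least $e^{-CD}$, whatever their initial positions.
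\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:graph}
There is $C$ such that, for $m\ge C$ and $m^{-3}\le\delta\le1/(Cm)$,
\[
\frac{D}{C\log m}\le\log T^*\le CD .
\]
\end{theorem}

\begin{proof}
Let two walkers move together once they meet. By Lemma \ref{lem:meet}, each block of $\lceil CD/\delta\rceil$ iterations multiplies oscillations by at most $1-e^{-CD}$. Since $1/\delta\le m^3\le e^{3D}$, the upper bound follows.

For the lower bound, we divide $G$ into layers and place a pump in each layer.

\emph{Layers.} Choose $x,y$ with $R_{xy}=e^{-D}$. Put $\phi(i)=\log(1/R_{xi})$ and $l=\log m$. Stopping the chain $\bar A$ in \eqref{pagerank} at its first visit to $i$ gives $R_{ji}\le R_{ii}$ and $R_{xj}\ge(R_{xi}/R_{ii})R_{ij}$. Consequently
\begin{equation}\label{decay}
\phi(x)\le l,\qquad R_{ij}\le e^{-|\phi(i)-\phi(j)|}.
\end{equation}
For adjacent $i,j$, the identity $(m\delta I+L)R=m\delta I$ gives $R_{jx}\le(\Delta+1)R_{ix}$. Thus $|\phi(i)-\phi(j)|<l$ along edges.

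Let $N=\lfloor(D/l-5)/20\rfloor$, and suppose for now that $N\ge1$. For $1\le r\le2N$, define the disjoint layers $Z_r=\{i:|\phi(i)-10rl|<5l\}$ and the functions
\[
\psi_r=\begin{cases}1&\text{where }\phi\le(10r-4)l,\\0&\text{where }\phi\ge(10r+4)l,\\R\mathbf 1_{\{\phi\le10rl\}}&\text{elsewhere.}\end{cases}
\]
By \eqref{decay}, $\psi_r$ differs from $R\mathbf 1_{\{\phi\le10rl\}}$ by at most $m^{-3}$. Since $LR=m\delta(I-R)$,
\begin{equation}\label{cutoff}
|L\psi_r|\le m\delta+2\Delta m^{-3}\le2m\delta .
\end{equation}
The function $\psi_r$ changes only along edges with both ends in $Z_r$.

\emph{Pumps.} Let $\epsilon>0$ be small in terms of $\eta$. For $0\le r\le2N$, set
\[
e_r=\exp(-\epsilon^2\min\{r,2N-r\}),\qquad\sigma_r(t)=e_r\big(1+(-1)^r\epsilon\cos\omega t\big).
\]
Then $\sigma_{r-1}-\sigma_r=a_r+b_r\cos\omega t$, where $a_r=e_{r-1}-e_r$ and $b_r=(-1)^{r-1}\epsilon(e_{r-1}+e_r)$. Note that $|a_r/b_r|\le\epsilon/2$. Define
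\[
h_t=\sigma_{2N}(t)+\sum_{r=1}^{2N}(a_r+b_r\cos\omega t)\psi_r,\qquad\chi_r(t)=1-\frac{2a_r}{b_r}\cos\omega t .
\]
On $Z_r$, the vector $h_t$ interpolates between $\sigma_{r-1}(t)$ and $\sigma_r(t)$. Outside the layers it equals one of the $\sigma_r(t)$.

Give the edges inside $Z_r$ the weight $\chi_{ij}(t)=\chi_r(t)$, and give the other edges of $G$ the weight $1$. Then
\[
L_{\chi(t)}h_t=\sum_r\chi_r(t)(a_r+b_r\cos\omega t)L\psi_r ,
\]
and each coefficient has mean $a_r-2a_r\cdot\frac12=0$ over a period. With $q_0=1-\eta/2$, the recursion
\[
\rho_0=h_0,\qquad\rho_{t+1}=\rho_t-\frac{q_0}{m}L_{\chi(t)}h_t
\]
is therefore periodic. By \eqref{cutoff}, its increments are $O(\epsilon\delta)h_0$ entrywise. The same is true of the increments of $h_t$, and the period is $O(1/\delta)$. Hence $\rho_t/h_t=1+O(\epsilon)$, and this ratio changes by $O(\epsilon\delta)$ per step.

Let $S_t=\sum_i\rho_t(i)/h_t(i)$. Choose the priorities and conductances
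\[
\mu_t=\frac{\rho_t}{S_th_t},\qquad c^t_{ij}=\frac{q_0\chi_{ij}(t)}{mS_t}.
\]
The corresponding gains are $c^t_{ij}/(\mu_t(i)\mu_t(j))=q_0(1+O(\epsilon))$ on the edges of $G$. For small $\epsilon$ the schedule is admissible. By construction,
$P_t^\top\rho_t=\rho_t-L_{c^t}(\rho_t/\mu_t)=\rho_{t+1}$.

The layer $Z_N$ separates $x$ from $y$ and has mass at most $2me^{-\epsilon^2N}$, while $\rho_t(x),\rho_t(y)\ge1/2$. Lemma \ref{lem:bottle} gives
\[
\log T^*\ge\epsilon^2N-\log(16m),
\]
which is also trivially true when $N\le0$. Finally, a walker moves with probability at most $2\Delta/m$ per step, so $T^*\ge m/(8\Delta)\ge\sqrt m$. The last two bounds together prove the claim.
\end{proof}

The slowdown is thus not a peculiarity of paths. Polynomial approximation of the inverse in \eqref{pagerank} gives $R_{ij}\le C\exp(-\operatorname{dist}(i,j)\sqrt{m\delta}/C)$ \cite{DMS}. Hence $\log T^*=\Omega(\operatorname{diam}(G)\sqrt{m\delta}/\log m)$ on every graph of bounded degree. A team can assess its own network by computing one matrix inverse.

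\section{Conclusions}\label{sec:concl}

This paper determined the cost of changing priorities that are encoded in communication weights. The worst-case distortion is of order $\delta H$ on time-varying networks and of order $\min\{\delta H,\sqrt{\delta H}\}$ on fixed networks. The same exponents govern the agreement time. On each graph of bounded degree, a static resolvent gives the exponent of the agreement time up to a factor $\log m$.

The lower bounds concern the update law \eqref{rule}--\eqref{update}. They do not apply to methods that average with doubly stochastic weights and place the priorities in the gradients. The dependence on $\Lambda$ was not optimized. It remains open to close the logarithmic gap in Theorem \ref{thm:graph}, to obtain its lower bound with unit gains, and to treat agents whose priorities never agree.

\appendix
\section*{Appendix}

\noindent\textit{Proof of Lemma \ref{lem:gibbs}.}
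Jensen's inequality gives $\log\ip{a}{e^v}\ge\ip{\tilde a}{v}-\sum_j\tilde a_j\log(\tilde a_j/a_j)$. Since $\log x\le x-1$, the last sum is at most $\sum_j(\tilde a_j-a_j)^2/a_j$. By the Cauchy--Schwarz inequality,
\[
\frac{(\tilde a_i-a_i)^2}{a_i}\le\frac{1-a_i}{a_i}\sum_{j\ne i}\frac{(\tilde a_j-a_j)^2}{a_j},
\]
and $1-a_i\le a_i$.\hfill$\square$

\medskip\noindent\textit{Proof of Lemma \ref{lem:transport}.}
For $j\ne i$, define $\tilde P$ by $\rho_i\tilde P_{ij}=c_{ij}\min\{h_i,h_j\}+J_{ij}^+$. The off-diagonal row sums are at most $1/2+1/2$, so the diagonal can be chosen to make $\tilde P$ stochastic. The symmetric part cancels in
\[
\sum_{i,j}\rho_i\tilde P_{ij}(v_j-v_i)=J[v].
\]
Also $\rho_iP_{ij}=h_ic_{ij}$ and $\rho_i(\tilde P_{ij}-P_{ij})=J_{ij}^+-c_{ij}(h_i-h_j)^+$. Therefore
\[
\sum_{i\ne j}\rho_i\frac{(\tilde P_{ij}-P_{ij})^2}{P_{ij}}
\le\sum_{i\ne j}\frac{(J_{ij}^+)^2+c_{ij}^2((h_i-h_j)^+)^2}{h_ic_{ij}}
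\le\frac{\|J\|_c^2+\En_c(h)}{\min_ih_i}.
\]
Apply Lemma \ref{lem:gibbs} to row $i$ of $P$ and $\tilde P$, multiply by $\rho_i$, and sum.\hfill$\square$

\medskip\noindent\textit{Proof of Lemma \ref{lem:rate}.}
By \eqref{adjoint} and the law of total variance,
\[
\Var_{\gamma(k)}(u)-\Var_{\gamma(k+1)}(A(k)u)=\sum_i\gamma_i(k+1)\sum_{j<l}a_{ij}(k)a_{il}(k)(u_j-u_l)^2 .
\]
Keep only the pairs that contain $i$, and use $a_{ii}(k)\ge1/2$ and $\gamma(k+1)\ge e^{-K}w(k)$. The right side is then at least
\[
e^{-K}\En_{c(k)}(u)\ge\osc(u)^2/M\ge4\Var_{\gamma(k)}(u)/M .
\]
Hence $u'=\Phi(k,s)u$ satisfies $\Var_{\gamma(k+1)}(u')\le e^{-4(k-s+1)/M}\osc(u)^2/4$. Every entry of $\gamma(k+1)$ is at least $2/M$, so this variance is at least $\osc(u')^2/M$. This proves the displayed bound and the bound on $T$. The rows converge to $\gamma(s)$ because $\gamma(s)=\Phi(k,s)^\top\gamma(k+1)$ is a convex combination of them.\hfill$\square$

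\medskip\noindent\textit{Proof of Lemma \ref{lem:bottle}.}
The total mass of $\rho_t$ is constant. After normalization, the vectors $\gamma(k+1)=\rho_{-k}$ satisfy the hypotheses of Lemma \ref{lem:rate}, which proves the first claim.

The distribution of a walker started at $x$ or at $y$ is bounded by $2\rho_t$ at all later times $t$. The walker therefore visits $Z$ within $T$ steps with probability at most $2Tb$. Let $u$ be the indicator of the component of $x$ after $Z$ is deleted. A product of $T$ consecutive matrices maps $u$ to a vector of oscillation at least $1-4Tb$. By the definition of $T$, this is at most $1/2$.\hfill$\square$

\medskip\noindent\textit{Proof of Lemma \ref{lem:meet}.}
In this proof $x,y$ denote pairs of agents, and $B$ is the set of pairs $(i,i)$. Number time so that the walkers start at $0$. The pair moves by $Q_t=P_t\otimes P_t$, which for large $m$ is adapted to $\mu_t\otimes\mu_t$. Its entries are within constant factors of those of the symmetric matrix $\bar Q=\bar A\otimes\bar A$.

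\emph{A static weight.} Let $\lambda=C_0\delta$, with $C_0$ chosen below. We may assume $\lambda\le1/m$. Let $g_x=\mathbb E_x(1+\lambda)^{-\tau}$, where $\tau$ is the hitting time of $B$ under $\bar Q$. Then $g=1$ on $B$, and $\bar Qg=(1+\lambda)g$ outside $B$.

Put $t^*=\lceil4D/\delta\rceil$. The terms $t>t^*$ contribute at most $e^{-D}/2$ to each entry in \eqref{pagerank}. For any $i,j$, some $t\le t^*$ thus has $(\bar A^t)_{ij}\ge e^{-D}/2$. Since $\bar A$ is positive semidefinite, the diagonal entries of its powers are at least $1/m$. Two $\bar A$-chains from $i$ and $j$ therefore coincide at time $t^*$ with probability $(\bar A^{2t^*})_{ij}\ge e^{-D}/(2m)$. It follows that
\begin{equation}\label{glower}
\min_xg_x\ge e^{-\lambda t^*-D}/(2m)\ge e^{-(5C_0+3)D}.
\end{equation}
Outside $B$ we have $\sum_{y\ne x}\bar Q_{xy}g_y\le(1+2\Delta)g_x/m$. A move of one walker along an edge has probability at least $1/(2m)$, so it increases $g$ by a factor at most $2+4\Delta$. This is trivial for $x\in B$. Consequently $g_y/g_x\le(2+4\Delta)^2$ whenever $\bar Q_{xy}>0$.

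\emph{A Hardy inequality.} Let $f$ vanish on $B$. Multiply $\bar Qg-g=\lambda g$ by $gf^2$ and sum by parts. With sums over unordered pairs,
\begin{align*}
\lambda\sum_xg_x^2f_x^2
&=-\frac12\sum_{\{x,y\}}\bar Q_{xy}\big[(g_y-g_x)^2(f_x^2+f_y^2)+(g_y^2-g_x^2)(f_y^2-f_x^2)\big]\\
&\le\sum_{\{x,y\}}\bar Q_{xy}\Big[-\frac14(g_y-g_x)^2(f_x^2+f_y^2)+\frac12(g_x+g_y)^2(f_y-f_x)^2\Big].
\end{align*}
Here we used $|ab|\le a^2/4+b^2$ with $a=(g_y-g_x)(f_x+f_y)$ and $b=(g_x+g_y)(f_y-f_x)$.

Define the stochastic matrix $\tilde Q_t$ by $\tilde Q_t(x,y)=Q_t(x,y)\min\{1,g_y^2/g_x^2\}$ for $y\ne x$. Its diagonal is at least $1/2$, and it is reversible for $\nu_t=g^2(\mu_t\otimes\mu_t)$. Its restriction $M_t$ to the complement of $B$ is thus self-adjoint on $\ell^2(\nu_t)$, with spectrum in $[0,1]$. Put
\[
\kappa_t(x)=2\sum_{y\ne x}\frac{(\tilde Q_t(x,y)-Q_t(x,y))^2}{Q_t(x,y)}
\le\min\Big\{1,\ 8\sum_yQ_t(x,y)\Big(1-\frac{g_y}{g_x}\Big)^2\Big\}.
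\]
The summation by parts, the bound on $g_y/g_x$, and the comparison of $Q_t$ with $\bar Q$ give
\begin{equation}\label{hardy}
\ip{f}{(\lambda+\kappa_t)f}_{\nu_t}\le C_1\ip{f}{(I-M_t)f}_{\nu_t},
\end{equation}
where $C_1\ge1$ does not depend on $C_0$.

Choose $C_0=4C_1$ and $p=1/(4C_1)$. Then $e^{2p\kappa_t}\le1+\kappa_t/C_1$. Use \eqref{hardy} for $M_tf$, then $s^2(2-s)\le s$ on $[0,1]$, and then \eqref{hardy} for $f$. This yields
\begin{equation}\label{contract}
\|e^{p\kappa_t}M_tf\|_{\nu_t}^2\le\ip{f}{M_t^2(2I-M_t)f}_{\nu_t}\le\ip{f}{M_tf}_{\nu_t}\le e^{-4\delta}\|f\|_{\nu_t}^2 .
\end{equation}

\emph{The meeting probability.} Let $\epsilon\in(0,1)$ and $N=\lceil\delta^{-1}\log(1/\epsilon)\rceil$. Define
\[
u_t(x)=\epsilon+(1-\epsilon)\Pr\{\text{the pair, started at $x$ at time $t$, visits $B$ by time }N\}.
\]
Outside $B$ and for $t<N$, we have $u_t=Q_tu_{t+1}$. There Lemma \ref{lem:gibbs} gives $\log u_t\ge\tilde Q_t\log u_{t+1}-\kappa_t$, and Jensen's inequality gives $u_t^{-p}\le e^{p\kappa_t}\tilde Q_tu_{t+1}^{-p}$.

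The function $f_t=u_t^{-p}-1$ is nonnegative, vanishes on $B$, and satisfies $f_t\le e^{p\kappa_t}M_tf_{t+1}+1$ outside $B$. The measure $\nu_t$ has mass at most $1$, and $\nu_t\le e^{2\delta}\nu_{t+1}$. By \eqref{contract},
\[
\|f_t\|_{\nu_t}\le e^{-\delta}\|f_{t+1}\|_{\nu_{t+1}}+1,
\qquad\text{so}\qquad
\|f_0\|_{\nu_0}\le e^{-\delta N}\epsilon^{-p}+2/\delta\le3m^3 .
\]
Since $\nu_0(x)\ge g_x^2/(4m^2)$, we obtain $f_0(x)\le6m^4/g_x$. By \eqref{glower} and $D\ge\log m$, this implies $u_0\ge e^{-C_2D}$, with $C_2$ independent of $\epsilon$. Take $\epsilon=e^{-C_2D}/2$. The walkers then meet within $N=O(D/\delta)$ steps with probability at least $\epsilon$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{NO} Nedi\'c, A., Ozdaglar, A.: Distributed subgradient methods for multi-agent optimization. IEEE Trans. Autom. Control 54 (2009)
\bibitem{NOP} Nedi\'c, A., Ozdaglar, A., Parrilo, P.A.: Constrained consensus and optimization in multi-agent networks. IEEE Trans. Autom. Control 55 (2010)
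\bibitem{CS} Chen, J., Sayed, A.H.: Distributed Pareto optimization via diffusion strategies. arXiv:1208.2503
\bibitem{BH} Blondin, M.J., Hale, M.: A decentralized multi-objective optimization algorithm. arXiv:2010.04781
\bibitem{RS} Row-stochastic matrices can provably outperform doubly stochastic matrices in decentralized learning. arXiv:2511.19513
\bibitem{OT} Olshevsky, A., Tsitsiklis, J.N.: Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454
\bibitem{Cha} Chazelle, B.: The total $s$-energy of a multiagent system. SIAM J. Control Optim. 49 (2011)
\bibitem{SZa} Sauerwald, T., Zanetti, L.: Random walks on dynamic graphs: mixing times, hitting times, and return probabilities. In: ICALP (2019)
\bibitem{SS} Shimizu, N., Shiraga, T.: Reversible random walks on dynamic graphs. Random Struct. Algorithms (2023)
\bibitem{AKL} Avin, C., Kouck\'y, M., Lotker, Z.: How to explore a fast-changing world. In: ICALP (2008)
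\bibitem{NL} Nedi\'c, A., Liu, J.: On convergence rate of weighted-averaging dynamics for consensus problems. IEEE Trans. Autom. Control 62 (2017)
\bibitem{SZ} Saloff-Coste, L., Z\'u\~niga, J.: Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296
\bibitem{DHZ} Dembo, A., Huang, R., Zheng, T.: Random walks among time increasing conductances: heat kernel estimates. arXiv:1705.07534
\bibitem{Mou} Moumeni, N.: Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities. arXiv:2404.11432
\bibitem{BKN} Bradford, K., Kovchegov, Y., Nguyen, T.: Stable adiabatic times for Markov chains. arXiv:1207.4733
\bibitem{DE} Dynamic edge weight refinement for decentralized optimization over directed graphs. arXiv:2612.18280
\bibitem{LSY} Liang, L., Song, Y., Yuan, K.: Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483
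\bibitem{Mos} Moser, J.: A Harnack inequality for parabolic differential equations. Commun. Pure Appl. Math. 17 (1964)
\bibitem{Rei} Reimann, P.: Brownian motors: noisy transport far from equilibrium. Phys. Rep. 361 (2002)
\bibitem{RSJ} Raz, O., Suba\c{s}\i, Y., Jarzynski, C.: Mimicking nonequilibrium steady states with time-periodic driving. Phys. Rev. X 6 (2016)
\bibitem{LP} Levin, D.A., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. American Mathematical Society (2017)
\bibitem{DMS} Demko, S., Moss, W.F., Smith, P.W.: Decay rates for inverses of band matrices. Math. Comput. 43 (1984)
\end{thebibliography}

\end{document}
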